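# Sharp limits for robust measures of tail weight

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quantile and medcouple measures of tail weight respect the anti-skewness ordering and withstand outliers. We ask how well any $k$ order-respecting measures can keep two ordered distributions in the right order under contamination. The benchmark is the margin $\delta$ of the pair, the total Kolmogorov perturbation needed to undo the ordering itself. Among continuous distributions with interval support there is an exact threshold. If $\delta<1/(2k+6)$, any $k$ measures fail simultaneously on some symmetric unimodal pair with margin at least $\delta$, under arbitrarily small contamination. Above the threshold, $k$ equally spaced quantile measures have a uniform positive resistance. Among regular distributions lying between the normal and a fixed Pareto distribution, the best uniform resistance is of order $\delta\min\{1,k/\log(1/\delta)\}$ for small $\delta$. It is attained by explicit multiscale quantile measures, and the obstruction already occurs arbitrarily close to the normal distribution.

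*Keywords:* Tail weight; Kurtosis; Anti-skewness ordering; Robustness; Lower bound

## 1. Introduction

A measure of tail weight replaces the shape of a distribution by one number. Since van Zwet (1964), such a number has been required to increase under convex stretching of the tail. Brys et al. (2006) combined this requirement with robustness. Their right quantile weight RQW and right medcouple RMC respect the anti-skewness ordering of MacGillivray and Balanda (1988) and have bounded influence functions. RQW(0.75) and RMC have breakdown value 12.5%. For related quantile measures, see Ruppert (1987) and Staudte (2014).

These properties do not say whether a comparison survives contamination. Suppose that $G$ has a heavier right tail than $F$, and that a total perturbation of size $\delta$ is needed to undo this. A measure designed for this particular pair resists contamination up to $\delta$. A measure that is used in practice, however, has to serve all pairs at once.

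In this paper we determine what this costs, for one measure and for any number $k$ of measures reported together. The lower bounds assume nothing about the measures except that they respect the ordering.

* Among all continuous distributions with interval support, no positive resistance can be guaranteed for $\delta<1/(2k+6)$, and this constant is exact. For $k=1$ the threshold $1/8$ is attained by RQW(0.75), but not by RMC or RQW(0.875).
* Among regular distributions between the normal and a fixed Pareto distribution, the best guarantee for small $\delta$ is of order $\delta\min\{1,k/\log(1/\delta)\}$. One measure must therefore lose a logarithmic factor, and order $\log(1/\delta)$ measures are necessary and sufficient to avoid the loss. On this class RQW and RMC guarantee nothing for small $\delta$.

Breakdown of a comparison has been studied for tests by He et al. (1990) and for ranking by Werner (2021). Álvarez-Esteban et al. (2016) measure departures from stochastic order by contamination. Eberl and Klar (2022) show that a certain kurtosis ordering cannot be represented by measures because it is not transitive. Our ordering is transitive, and the obstruction comes from its interaction with contamination. We know of no earlier bounds of this kind.

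Several tools are borrowed. The first lower bound uses Ramsey's theorem to obtain order invariance, as in Moran et al. (1985), and a cycle argument inspired by the positional dictatorship theorems of Gevers (1979) and Roberts (1980). The second uses the theorem of Dold (1983), in the manner of necklace splitting (Alon, 1987) and with a constraint function as in Blagojević et al. (2014). Our multiscale measure is a bounded relative of the mixtures of Pickands estimators of Drees (1995).

Section 2 contains the definitions and Section 3 the two theorems. Section 4 examines the existing measures and Section 5 concludes. The theorems are proved in the appendix.

## 2. Measures of tail weight

Let $\mathcal F$ be the set of continuous distributions with interval support. Write $Q_F$ for the quantile function, $m_F$ for the median and $\|\cdot\|$ for the supremum norm of distribution functions. We will often use that $\|H-F\|\le\alpha$ implies
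$$Q_F(u-\alpha)\le Q_H(u)\le Q_F(u+\alpha),\qquad \alpha<u<1-\alpha. \tag{2.1}$$

We write $F\preceq G$ if $Q_G\circ F$ is convex on the part of the support of $F$ to the right of $m_F$. This is the right anti-skewness ordering. A *tail weight measure* is any map $W:\mathcal F\to[-1,1]$ such that $F\preceq G$ implies $W(F)\le W(G)$. Location and scale invariance follow from this. Left tails are handled by reflection.

For levels $1/2\le u_1<u_2<u_3<1$ put
$$R(F)=\frac{Q_F(u_3)-Q_F(u_1)}{Q_F(u_2)-Q_F(u_1)},\qquad \mathrm{Sk}_F(u_1,u_2,u_3)=1-\frac2{R(F)}. \tag{2.2}$$
By convexity both respect $\preceq$. In this notation $\mathrm{RQW}_F(q)=\mathrm{Sk}_F(1-q/2,\,3/4,\,(1+q)/2)$.

The *margin* of a pair is
$$\Delta(F,G)=\inf\{\|F'-F\|+\|G'-G\|:\ F',G'\in\mathcal F,\ G'\preceq F'\}.$$
We call $F'\in\mathcal F$ an *$\alpha$-contamination* of $F$ if $F'=(1-\alpha)F+\alpha H$ for some distribution $H$. A vector $W=(W_1,\dots,W_k)$ of tail weight measures *fails* at $(F',G')$ if
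$$W_\nu(G')\le W_\nu(F')\qquad\text{for all }\nu=1,\dots,k,$$
that is, if none of them shows $G'$ to be heavier. The *resistance* $r_W(F,G)$ is the infimum of $\alpha+\beta$ such that $W$ fails at some $\alpha$-contamination $F'$ of $F$ and some $\beta$-contamination $G'$ of $G$.

Define $\underline r_W(F,G)$ in the same way, allowing all $F',G'\in\mathcal F$ with $\|F'-F\|\le\alpha$ and $\|G'-G\|\le\beta$. Then $\underline r_W\le r_W$. We state impossibility results for $r_W$ and guarantees for $\underline r_W$, so every result holds for both.

The margin is exactly what a tailor-made measure can achieve.

**Proposition 1.** *For all $F,G\in\mathcal F$ and every $W$ we have $\underline r_W(F,G)\le\Delta(F,G)$. Equality holds for a single measure that depends on $F$ and $G$.*

Indeed, every $W$ fails when $G'\preceq F'$. For equality we use minimum distance functionals, in the spirit of Donoho and Liu (1988). Let
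$$a(H)=\inf\{\|F'-F\|:H\preceq F'\},\qquad b(H)=\inf\{\|G'-G\|:G'\preceq H\}.$$
Then $W=a-b$ is a tail weight measure, and $a+b\ge\Delta(F,G)$ by transitivity. Hence $W(F')\le2\|F'-F\|-\Delta(F,G)$ and $W(G')\ge\Delta(F,G)-2\|G'-G\|$, which gives the claim.

Two families of measures will turn out to be optimal. With $s_k=1/(2k+6)$, the *equally spaced measures* $V=(V_1,\dots,V_k)$ are
$$V_\nu(F)=\mathrm{Sk}_F\big(\tfrac12+\nu s_k,\ \tfrac12+(\nu+1)s_k,\ \tfrac12+(\nu+2)s_k\big).$$
For $k=1$ this is RQW(0.75). With $t_j=1-2^{-j-1}$ and $h_j(F)=\mathrm{Sk}_F(t_{j-1},t_j,t_{j+1})$, the *multiscale measures* $M=(M_1,\dots,M_k)$ are
$$M_\nu(F)=\sum_{j\ge1,\ j\equiv\nu\ (\mathrm{mod}\ k)}2^{-j}h_j(F).$$
For $k=1$ this is $\sum_{j\ge 1}2^{-j}h_j$, which has no tuning parameter. It stays away from $\pm1$ under any fixed contamination below 12.5%, because $h_1$ does.

## 3. Robustness properties

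### 3.1. Arbitrary distributions

**Theorem 1.** *Let $k\ge1$ and $s_k=1/(2k+6)$.*

*(a) For any $k$ tail weight measures $W$, any $\delta<s_k$ and any $\varepsilon>0$, there are symmetric unimodal $F\preceq G$ in $\mathcal F$ with*
$$\Delta(F,G)\ge\delta\qquad\text{and}\qquad r_W(F,G)\le\varepsilon .$$

*(b) For all $F,G\in\mathcal F$ we have $\underline r_V(F,G)\ge\Delta(F,G)-s_k$.*

For comparison, the proof of (b) shows that no margin exceeds $1/6$. The contamination in (a) is of a familiar kind: mass is added in the tails of $F$ and in the center of $G$. The distributions themselves are extremely spread out, so it is natural to ask what remains for well-behaved ones.

### 3.2. Regular distributions

Fix $K\ge2$. Let $\mathcal C_K$ consist of those $F\in\mathcal F$ for which $Q_F$ has a continuous derivative $q_F$ on $[1/2,1)$ and

1. $\Phi\preceq F$, that is, $q_F/q_\Phi$ is nondecreasing;
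2. $(1-u)^Kq_F(u)$ is nonincreasing;
3. $Q_F$ is Lipschitz on $[1/4,1/2]$ with constant $2^Kq_F(1/2)$.

Here $\Phi$ is the standard normal distribution. Condition 2 says that $F$ lies below the Pareto distribution with extreme value index $K-1$ in the ordering. Condition 3 keeps the median stable, and follows from condition 2 if $F$ is symmetric. The class contains the normal, logistic and Cauchy distributions. It contains any given Tukey $gh$-distribution with $g,h\ge0$ once $K$ is large enough.

**Theorem 2.** *There are constants $c,C,\delta_0>0$, depending only on $K$, such that the following holds for all $k\ge1$ and $0<\delta\le\delta_0$. Put*
$$\rho_k(\delta)=\delta\,\min\Big\{1,\frac{k}{\log(1/\delta)}\Big\}.$$

*(a) For any $k$ tail weight measures $W$ there are symmetric $F\preceq G$ in $\mathcal C_K$ with*
$$\Delta(F,G)\ge\delta\qquad\text{and}\qquad r_W(F,G)\le C\rho_k(\delta).$$
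*They can be chosen such that $q_F/q_\Phi$ and $q_G/q_\Phi$ take values in $[1,1+\sqrt\delta]$.*

*(b) All $F\preceq G$ in $\mathcal C_K$ with $\Delta(F,G)\ge\delta$ satisfy $\underline r_M(F,G)\ge c\rho_k(\delta)$.*

Only $F$ and $G$ have to lie in $\mathcal C_K$; their perturbations need not. For fixed $k$, the rate is the same if the margin is measured in total variation. This is shown at the end of the appendix.

The proofs of Theorems 1(a) and 2(a) evaluate $W$ only at symmetric distributions with finite moments. They therefore also apply to kurtosis measures that respect van Zwet's ordering of symmetric distributions, and to any mixture of $k$ left, right and two-sided measures.

## 4. Examples

**Example 1.** RMC and RQW(0.875) miss the threshold $1/8$. For every $\delta<1/7$ and $\varepsilon\in(0,1)$, both have resistance at most $\varepsilon$ on some ordered pair with margin at least $\delta$.

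Let $F$ be symmetric. On the right, spread mass $(1-w)/7$ uniformly over each of $[0,w]$, $[1,1+w]$ and $[2,2+w]$, mass $(1-w)/14$ over $[3,4]$, and mass $w/2$ over $[0,5]$. Let $G$ be the image of $F$ under the odd map that equals $x+\zeta(x-3/2)_+$ for $x\ge0$. Then $F\preceq G$.

Suppose that $\|F'-F\|\le\alpha$ and $\|G'-G\|\le\beta$ with $\alpha+\beta\le\delta$, and put $\eta=(1/7-\delta)/2$. Use the levels $\frac12+\eta+\beta$, $\frac9{14}+\eta+\alpha$ and $\frac{11}{14}+\eta+\beta$ in (2.2). By (2.1), $R(F')\le2+O(w)$ and $R(G')\ge2+\zeta/2-O(w)$. So $\Delta(F,G)\ge\delta$ when $w$ is small, given $\zeta$.

Now let $F_\varepsilon$ arise from $F$ by moving a fraction $\varepsilon$ of the component on $[3,4]$ to $[4,5]$. This is an $\varepsilon$-contamination. RMC is an increasing function of the median of $(X_2-Q(3/4))/(Q(3/4)-X_1)$, with $X_1$ and $X_2$ drawn independently from the third and fourth quarters of the distribution. As $w\to0$, the distribution function of this ratio under $F_\varepsilon$ tends on $[2,3]$ to
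$$J_\varepsilon(x)=\{20+3I(x)+8(1-\varepsilon)(x-2)\}/49 .$$
Here $I$ is the continuous distribution function of the ratio when both points come from the component on $[1,1+w]$. Since $J_0(2)<1/2<J_0(3)$, the limiting median is strictly larger under $F_\varepsilon$ than under $F$. Under $G$ it tends to the value under $F$ as $\zeta\to0$. Choosing first $\zeta$ and then $w$ small gives $\mathrm{RMC}(G)<\mathrm{RMC}(F_\varepsilon)$.

The same argument applies to RQW(0.875). The contamination raises its upper quantile, which lies in $[3,4]$, and leaves the other two unchanged.

**Example 2.** On $\mathcal C_K$, neither RMC nor any fixed RQW($q$) has a positive guarantee for small $\delta$. Take $F=\Phi$ and $G=F_\theta$ from Lemma 2 below, with $\theta=(0,\dots,0,\gamma)$. The margin is at least $c_0\gamma$, and $F=G$ on an interval $[-z,z]$ with $z\to\infty$ as $\gamma\to0$. For large $z$ the two distributions have the same RQW($q$). They also have the same RMC, because the laws of the ratio in Example 1 agree below $(z-Q(3/4))/Q(3/4)$. Both resistances are zero, whereas the single multiscale measure guarantees order $\delta/\log(1/\delta)$.

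## 5. Conclusion

We have determined how reliably $k$ order-respecting measures can compare tails under contamination. Without regularity assumptions, RQW(0.75) already attains the best threshold possible for one measure. On the regular classes $\mathcal C_K$, the quantile and medcouple measures can be improved from no guarantee to order $\delta/\log(1/\delta)$, and no single measure can do better. Both results concern the worst pair of distributions. The best constants in Theorem 2 remain open.

## Appendix

**Lemma 1.** *Let $F,G,H\in\mathcal F$ with $G\preceq H$ and $m_H\ge m_F$. If $|F-H|\le s<1/2$ on $[m_H,\infty)$, then $\Delta(F,G)\le s$.*

**Proof.** Put $F'=H$ on $[m_H,\infty)$ and $F'=F/(2F(m_H))$ to the left of $m_H$. Since $1/2\le F(m_H)\le1/2+s<1$, we have $F'\in\mathcal F$ and $\|F'-F\|\le s$. As $F'$ has the same right half as $H$, we have $G\preceq F'$. □

**Proof of Theorem 1(b).** Suppose that $V$ fails at $(F,G)$, and put $u_i=1/2+is_k$. The piecewise linear function $T$ with $T(Q_G(u_i))=Q_F(u_i)$ for $i=1,\dots,k+2$ is then increasing and convex. Extend it linearly to the right. Extend it to the left with a positive slope so small that $T$ stays convex and $T(m_G)\ge m_F$.

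Let $H$ be the image of $G$ under $T$. On $[m_H,\infty)$ both $F$ and $H$ lie in $[1/2,1]$, and they have the same quantiles at $u_1,\dots,u_{k+2}=1-s_k$. So $|F-H|\le s_k$ there, and Lemma 1 gives $\Delta(F,G)\le s_k$. With $k=0$ the same argument gives $\Delta\le1/6$ for every pair.

Now let $F,G$ be arbitrary and let $V$ fail at $(F',G')$. By the triangle inequality and the above,
$$\Delta(F,G)\le\|F'-F\|+\|G'-G\|+\Delta(F',G')\le\|F'-F\|+\|G'-G\|+s_k.\qquad\square$$

**Proof of Theorem 1(a).** For $x=(x_1,\dots,x_m)$ with $0=x_0<x_1<\dots<x_m$, let $F_x$ be the symmetric distribution that spreads mass $1/(2m)$ uniformly over each $[x_{i-1},x_i]$. We take the entries from $S=\{2^{3^i}:i\ge1\}$. The cell lengths then increase, so $F_x$ is unimodal.

*Step 1. If $x$ and $y$ have entries in $S$ and $x_i<y_i$ for all $i\ge1$, then $F_x\preceq F_y$.*

We must show that the slopes $\sigma_i=(y_i-y_{i-1})/(x_i-x_{i-1})$ are nondecreasing. Let $t=y_{i+1}^{1/3}$ be the predecessor of $y_{i+1}$ in $S$. Then $y_i\le t$ and $x_{i+1}\le t$. Hence $\sigma_{i+1}\ge(t^3-t)/t\ge t\ge y_i\ge\sigma_i$.

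*Step 2. Patterns.*

Let $m=(k+3)d$, where $d$ is so large that $(d-4)/(2m)\ge\max\{\delta,0\}$ and $2/(m+1)\le\varepsilon$. Consider the $k+1$ disjoint blocks
$$B=\{l+1,\dots,l+d\},\qquad l=2d,3d,\dots,(k+2)d .$$
Two increasing positive tuples $x^+=(x_1,\dots,x_{m+1})$ and $y^+=(y_*,y_1,\dots,y_m)$ *follow pattern $B$* if $y_*<x_1$ and, for $1\le i\le m$,
$$x_i<y_i<x_{i+1}\quad(i\notin B),\qquad x_{l+d}<y_i<x_{l+d+1}\quad(i\in B).$$
These conditions fix the order of all $2m+2$ numbers.

Let such tuples have entries in $S$. Put $x=(x_1,\dots,x_m)$, $y=(y_1,\dots,y_m)$, $F=F_x$ and $G=F_y$. By Step 1, $F\preceq G$. The density of $F_{x^+}$ is at least $m/(m+1)$ times that of $F$, and likewise for $F_{y^+}$ and $G$. So these are $1/(m+1)$-contaminations of $F$ and $G$.

*Step 3. Every such pair has $\Delta(F,G)\ge(d-4)/(2m)$.*

Let $\|F'-F\|+\|G'-G\|\le(d-4)/(2m)$. Put $a=\lceil2m\|F'-F\|\rceil$ and $b=\lceil2m\|G'-G\|\rceil$, so that $a+b\le d-2$. In (2.2) use the levels
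$$\frac12,\qquad \frac12+\frac{2a+1}{2m},\qquad \frac12+\frac{l+b+1}{2m}.$$
Let $t=x_{l+d}$. Then $y_l<t$ and $y_{l+1}\ge t^3$. Since $l+a+b+1<l+d$ and $2a+b+1\le l$, inequality (2.1) gives
$$R(F')\le\frac{t+x_a}{x_{a+1}-x_a}\le2t,\qquad R(G')\ge\frac{y_{l+1}-y_l}{2y_l}\ge\frac{t^2-1}2>2t .$$
Hence $G'\preceq F'$ is impossible.

*Step 4. Some pair in $S$ that follows one of the patterns makes $W$ fail at $(F_{x^+},F_{y^+})$.*

Suppose not. Each $(2m+2)$-subset of $S$ defines, for each block $B$, one pair following pattern $B$. For this pair choose an index $\nu_B$ with $W_{\nu_B}(F_{x^+})<W_{\nu_B}(F_{y^+})$. Color the subset by the vector $(\nu_B)_B$. By Ramsey's theorem, $S$ has an infinite subset $S_0$ whose $(2m+2)$-subsets all have the same color. There are $k+1$ blocks, so two of them, $B$ and $B'$, have the same index $\nu$.

We construct increasing $(m+1)$-tuples $x^{(0)},\dots,x^{(m+1)}$ of positive reals such that each consecutive pair follows pattern $B$ or $B'$. We also require that $x^{(r)}$ has at least $r$ entries below $z$, the smallest entry of $x^{(0)}$. Choose $x^{(0)}$ arbitrarily. Any choice of $x^{(1)}$ following pattern $B$ will do, since its first entry lies below $z$.

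Given $x^+=x^{(r)}$ with $1\le r\le m$, use one of the two blocks that does not contain $r$. In that pattern $y_r$ may be any point of $(x_r,x_{r+1})$. Since $x_r<z$, we can take $y_r<z$. Then $x^{(r+1)}=y^+$ has at least $r+1$ entries below $z$.

Map the finitely many numbers used into $S_0$ by an increasing injection. This preserves the patterns, so $W_\nu$ increases strictly along the chain. But every entry of the last tuple is smaller than every entry of the first. By Step 1, $W_\nu$ is no larger at the end than at the start. This contradiction proves Step 4, and with Steps 2 and 3 it proves the theorem. □

For Theorem 2(a) we construct a family of distributions close to the normal. Let $\gamma>0$ be sufficiently small, and put
$$L=\lfloor\tfrac14\log(1/\gamma)\rfloor,\qquad\eta=\gamma^{2/3},\qquad z_i=\sqrt{2i}.$$
Let $\phi$ be the normal density and $g=1/\phi$. For $x\ge0$ and $\theta\in\Theta=[0,2\gamma]^L$ define
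$$v_i(x)=\int_{z_i}^{z_{i+1}}(x-s)_+\,g''(s)\,ds,\qquad\Lambda_\theta=\sum_{i=1}^L\theta_iv_i',\qquad T_\theta(x)=\int_0^xe^{\Lambda_\theta(s)}ds .$$
Extend $T_\theta$ to an odd function, and let $F_\theta$ be the image of $\Phi$ under $T_\theta$.

Since $g''(x)=(1+x^2)g(x)$ and $g(z_{L+1})=O(\gamma^{-1/4})$, both $\Lambda_\theta$ and its derivative lie in $[0,\eta]$. If $\theta\le\vartheta$ coordinatewise, then $\Lambda_\vartheta-\Lambda_\theta$ is nondecreasing, so
$$T_\vartheta\circ T_\theta^{-1}\ \text{is convex on }[0,\infty). \tag{A.1}$$

Let $\psi_i=1$ on $[0,z_i]$ and $\psi_i(x)=e^{-(x^2-z_i^2)/2}\{1+z_i(x-z_i)\}$ for $x\ge z_i$. This function decreases from 1 to 0, and integration gives $\phi v_i=\psi_{i+1}-\psi_i$. Moreover $z_i(z_{i+1}-z_i)\le1$, so $\psi_i(z_{i+1})\le2/e$. With $v=\sum_{i=1}^Lv_i$ we obtain
$$(\phi v_i)(z_{i+1})\ge\tfrac14\quad\text{for every }i,\qquad\int_0^\infty|(\phi v)'|\le2 . \tag{A.2}$$
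Thus each of the $L$ directions has an effect of order one, while their sum telescopes and still has an effect of order one. This is the source of the logarithm. Below, $\mathbf 1=(1,\dots,1)$.

**Lemma 2.** *There are absolute constants $c_0,C_0>0$ such that the following holds for all small $\gamma$.*

*(i) $F_\theta\in\mathcal C_2$ for all $\theta\in\Theta$.*

*(ii) If $\theta\le\vartheta$ in $\Theta$ and $\vartheta_j-\theta_j\ge\gamma$ for some $j$, then $F_\theta\preceq F_\vartheta$ and $\Delta(F_\theta,F_\vartheta)\ge c_0\gamma$.*

*(iii) For $\gamma/L\le\tau\le\gamma$ there are symmetric $P_\theta\in\mathcal F$, $\theta\in\Theta$, with $P_\theta\preceq P_\vartheta$ whenever $\theta\le\vartheta$. Each $P_\theta$ is a $C_0\tau$-contamination of $F_\theta$, and also of $F_{\theta-2\tau\mathbf 1}$ if $\theta-2\tau\mathbf 1\in\Theta$.*

**Proof.** (i) Condition 1 follows from (A.1) and $F_0=\Phi$. At $u=\Phi(x)$,
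$$(1-u)^2q_{F_\theta}(u)=\frac{1-\Phi(x)}{\phi(x)}\cdot(1-\Phi(x))e^{\Lambda_\theta(x)} .$$
The first factor is the Mills ratio, which decreases. The second has logarithmic derivative at most $-2\phi(0)+\eta<0$. This gives condition 2, and condition 3 follows by symmetry.

(ii) The ordering follows from (A.1). Put $z=z_{j+1}$, and use the levels $1/2,\Phi(1),\Phi(z)$ in (2.2). As $T_\theta$ is the identity on $[0,1]$, we have $R(F_\theta)=T_\theta(z)$. Also $T_\vartheta'-T_\theta'\ge\gamma v_j'$, so by (A.2),
$$R(F_\vartheta)-R(F_\theta)\ge\frac{\gamma}{4\phi(z)} .$$

Now perturb $F_\theta$ or $F_\vartheta$ by at most $\alpha\le\gamma$ in supremum norm. For small $\gamma$ we have $1-\Phi(z)\ge2\gamma$. The function $\phi\circ\Phi^{-1}$ is concave and decreasing on $[1/2,1)$, so it is at least $\phi(z)/2$ within distance $\alpha$ of $\Phi(z)$. By (2.1), the upper quantile moves by $O(\alpha/\phi(z))$ and the other two by $O(\alpha)$. So $R$ changes by $O(\alpha/\phi(z)+\alpha z)=O(\alpha/\phi(z))$. For a small enough $c_0$, a total perturbation below $c_0\gamma$ therefore leaves $R(F')<R(G')$, which excludes $G'\preceq F'$.

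(iii) Let $\theta^-=\theta-2\tau\mathbf 1\in\Theta$ and $U=T_{\theta^-}^{-1}\circ T_\theta$. If $X$ has density $\phi(U)U'$, then $T_\theta(X)$ has distribution $F_{\theta^-}$. For $x\ge0$,
$$\log U'(x)=\Lambda_\theta(x)-\Lambda_{\theta^-}(U(x)).$$
This is at most $\eta$ in absolute value, so $U(x)=x+O(\eta x)$. As $\Lambda_{\theta^-}$ is $\eta$-Lipschitz, it follows that
$$\log U'(x)=2\tau v'(x)+O(\eta^2x),\qquad U(x)=x+2\tau v(x)+O(\eta^2(1+x^2)).$$
Hence $D=\log\{\phi(U)U'/\phi\}$ satisfies both
$$D=2\tau(v'-xv)+O(\eta^2(1+x^3))\qquad\text{and}\qquad D=O(\eta(1+x^2)).$$
Using $e^D=1+D+O(D^2e^{|D|})$ we get, uniformly in $\theta$ and $x\ge0$,
$$\phi(U)U'\le\phi+2\tau|(\phi v)'|+C_1\eta^2e^{-x^2/4} \tag{A.3}$$
with an absolute constant $C_1$.

The right side of (A.3) does not depend on $\theta$. By (A.2) and $\eta^2\le\gamma/L\le\tau$, its even extension has integral at most $1+C_0\tau$. Normalize it to the density of a symmetric distribution $N$. This density is at least $(1-C_0\tau)\phi$ and at least $(1-C_0\tau)\phi(U)U'$. Let $P_\theta$ be the image of $N$ under $T_\theta$. Both contamination statements follow, and the ordering follows from (A.1). □

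We use Dold's theorem in the following form (Dold, 1983; Matoušek, 2003, Section 6.2). For a prime $p$, there is no continuous equivariant map from an $n$-connected $\mathbb Z_p$-space to a sphere of dimension at most $n$ with a free linear $\mathbb Z_p$-action.

**Lemma 3.** *Let $p$ be 1 or a prime, let $(k+1)(p-1)<L$, and let $w:[0,p-1]^L\to\mathbb R^k$ be continuous. Then there are $y,y'$ with $w(y)=w(y')$, $y'\ge y-\mathbf 1$, and $y_j'-y_j=p-1$ for some $j$.*

**Proof.** The case $p=1$ is trivial. Otherwise let $X$ be the join of $L$ copies of $\{0,\dots,p-1\}$, which is $(L-2)$-connected. A point $x\in X$ consists of weights $\lambda_i\ge0$ with sum one and labels $a_i\in\{0,\dots,p-1\}$, where $a_i$ is irrelevant if $\lambda_i=0$. Let $\omega$ subtract one from every label, modulo $p$. Put $r_i=\lambda_i/\max_l\lambda_l$ and
$$y(x)=(r_ia_i)_{i=1}^L,\qquad f_0(x)=\max_i r_i\,1\{a_i=0\},\qquad f(x)=\big(f_0(x),w(y(x))\big).$$
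The map $f:X\to\mathbb R^{k+1}$ is continuous.

We claim that $f$ is constant on some orbit of $\omega$. If not, project $(f(x),f(\omega x),\dots,f(\omega^{p-1}x))$ onto the orthogonal complement of the diagonal in $(\mathbb R^{k+1})^p$ and normalize. This gives an equivariant map to a sphere of dimension $(k+1)(p-1)-1\le L-2$. Cyclic shifts act freely on that sphere because $p$ is prime, which contradicts Dold's theorem.

Every orbit contains a point $x$ with $f_0(x)=1$. Take such a point in the orbit just found, and put $y=y(x)$ and $y'=y(\omega x)$. Then $w(y)=w(y')$, and no coordinate decreases by more than one. A coordinate $j$ with $r_j=1$ and $a_j=0$ increases by $p-1$. □

**Proof of Theorem 2(a).** Put $\gamma=\delta/c_0$. Let $p$ be the largest prime not exceeding $\lceil L/(k+1)\rceil$, or $p=1$ if there is none. Then $(k+1)(p-1)<L$, and by Bertrand's postulate $\max\{1,L/(4k)\}\le p\le L$. Apply Lemma 2(iii) with $\tau=\gamma/p$.

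The functions $\theta\mapsto W_\nu(P_\theta)$ are bounded and coordinatewise nondecreasing, hence Lebesgue measurable. Therefore
$$w_\nu(y)=\int_{[1,2]^L}W_\nu(P_{\tau(y+s)})\,ds,\qquad y\in[0,p-1]^L,$$
is continuous. All parameters here lie in $\Theta$, since $(p+1)\tau\le2\gamma$. Take $y,y'$ from Lemma 3 and set
$$F=F_{\tau y},\qquad G=F_{\tau(y'+\mathbf 1)},\qquad F'=P_{\tau(y+2\cdot\mathbf 1)},\qquad G'=P_{\tau(y'+\mathbf 1)} .$$

We have $\tau(y'+\mathbf 1)\ge\tau y$, with difference $p\tau=\gamma$ in coordinate $j$. By Lemma 2, $F\preceq G$, both lie in $\mathcal C_2\subset\mathcal C_K$, and $\Delta(F,G)\ge\delta$. Moreover $F'$ and $G'$ are $C_0\tau$-contaminations of $F$ and $G$. By monotonicity, for every $\nu$,
$$W_\nu(G')\le w_\nu(y')=w_\nu(y)\le W_\nu(F').$$
Thus $r_W(F,G)\le2C_0\gamma/p\le C\rho_k(\delta)$. Finally, $1\le T_\theta'\le e^\eta\le1+\sqrt\delta$ for small $\delta$. □

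**Proof of Theorem 2(b).** Constants below depend only on $K$. Let $d_j(F)=Q_F(t_{j+1})-Q_F(t_j)$ for $j\ge0$, so that $h_j=(d_j-d_{j-1})/(d_j+d_{j-1})$. For $F\in\mathcal C_K$ the function $q_F$ is increasing, and
$$\lambda\le\frac{q_F(t_{j+1})}{q_F(t_j)}\le2^K,\qquad q_F(t_j)\le2^{j+2}d_j(F)\le q_F(t_{j+1}), \tag{A.4}$$
with an absolute constant $\lambda>1$. The bound $\lambda$ follows from condition 1, because for the normal distribution the ratio exceeds 1 for each $j$ and tends to 2. In particular $1/2\le d_j/d_{j-1}\le4^K$.

*Step 1. If $F\preceq G$ lie in $\mathcal C_K$, then $\max_\nu\{M_\nu(G)-M_\nu(F)\}\ge c\,\Delta(F,G)$.*

Let $H$ be the increasing affine image of $G$ for which $Q_H$ and $q_H$ agree with $Q_F$ and $q_F$ at $3/4$. The ratio $q_H/q_F$ is nondecreasing. So $E=Q_H-Q_F$ is nonnegative, nonincreasing on $[1/2,3/4]$ and nondecreasing afterwards. The ratios $e_j=d_j(H)/d_j(F)$ satisfy $e_0\le1\le e_1\le e_2\le\cdots$. Put
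$$\kappa_j=\log(e_j/e_{j-1})\ge0,\qquad\kappa=\sup_{j\ge1}2^{-j}\kappa_j .$$
We have $h_j=\tanh\{\frac12\log(d_j/d_{j-1})\}$, and the argument stays in a fixed compact set. Hence $h_j(G)-h_j(F)\ge c\kappa_j$, and
$$\max_\nu\{M_\nu(G)-M_\nu(F)\}\ge c\kappa .$$

It remains to prove that $\Delta(F,G)\le C\kappa$. As $Q_F$ is convex on $[1/2,1)$, at $x=Q_H(u)$ with $u\ge1/2$ we have
$$0\le F(x)-H(x)\le\min\{1-u,\ E(u)/q_F(u)\}. \tag{A.5}$$
For $u\le3/4$, (A.4) gives $E(u)\le d_0(F)(1-e_0)\le d_0(F)\kappa_1\le C\kappa_1\,q_F(u)$.

Next let $u\in[t_j,t_{j+1}]$ with $j\ge1$. If $2^j\kappa>1$, then $1-u<\kappa$. Otherwise $\log e_i\le\kappa_1+\dots+\kappa_i\le2^{i+1}\kappa\le2$ for $1\le i\le j$, so $e_i-1\le C2^i\kappa$. By (A.4),
$$E(u)\le\sum_{i=1}^jd_i(F)(e_i-1)\le C\kappa\sum_{i=1}^jq_F(t_{i+1})\le C'\kappa\,q_F(u).$$
In all cases (A.5) is at most a constant times $\kappa$. Lemma 1, together with $\Delta\le1/6$, gives the claim.

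*Step 2. If $F\in\mathcal C_K$, $F'\in\mathcal F$ and $\|F'-F\|\le\varepsilon<1$, then*
$$|M_\nu(F')-M_\nu(F)|\le C\varepsilon\{1+k^{-1}\log(1/\varepsilon)\}. \tag{A.6}$$

Suppose that $\varepsilon\le2^{-j-3}$. By (A.4) and condition 3, $Q_F$ is Lipschitz on $[1/4,t_{j+2}]$ with constant $C2^jd_j(F)$. By (2.1), the three quantiles in $h_j$ each move by at most $C\varepsilon2^jd_j(F)$. Write $h_j(F)=A/B$ and $h_j(F')=A'/B'$, where $B=d_j(F)+d_{j-1}(F)$ and $B'$ is defined likewise. Since $|A'|\le B'$,
$$|h_j(F')-h_j(F)|\le\frac{|A'-A|+|B'-B|}{B}\le C\varepsilon2^j .$$
Each such $j$ thus contributes at most $C\varepsilon$, and at most $1+k^{-1}\log_2(1/\varepsilon)$ of them occur in $M_\nu$. The remaining terms have $2^{-j}<8\varepsilon$ and contribute at most $32\varepsilon$ in total. This proves (A.6).

*Step 3. Conclusion.*

Take $\varepsilon=a\delta/\{1+k^{-1}\log(1/\delta)\}$ with $0<a<1$. The right side of (A.6) is then at most $Ca\{2+\log(1/a)\}\delta$. For a sufficiently small $a$, Steps 1 and 2 show that $M$ cannot fail at any $F',G'$ within distance $\varepsilon$ of $F,G$. Hence $\underline r_M(F,G)\ge\varepsilon\ge a\rho_k(\delta)/2$. □

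**The margin in total variation.** Replacing $\|\cdot\|$ by total variation can only increase the margin, so Theorem 2(a) is unaffected.

For (b), keep the notation of Step 1 and let $F'$ be as in the proof of Lemma 1. Let $f$ and $f_H$ be the densities of $F$ and $H$, and put $T=Q_H\circ F$. The total variation distance between $F$ and $F'$ equals
$$F(m_H)-\tfrac12+\int_{m_H}^\infty(f-f_H)_+ ,$$
and $F(m_H)-\frac12\le C\kappa_1$ by (A.5). Since $T(x)\ge x$ and $f_H$ decreases on $[m_H,\infty)$, we have $f_H\ge f_H\circ T=f/T'$ there. Also $T'\le1$ below $Q_F(3/4)$, and $T'\le e_{j+1}$ between $Q_F(t_j)$ and $Q_F(t_{j+1})$. The integral is therefore at most
$$\sum_{j\ge1}2^{-j-2}\log e_{j+1}\le\sum_{j\ge1}2^{-j}\kappa_j .$$
So the total variation margin is at most $Ck\max_\nu\{M_\nu(G)-M_\nu(F)\}$. Steps 2 and 3 now give Theorem 2(b) for this margin, with $c$ depending on $K$ and $k$.

## References

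Alon, N., 1987. Splitting necklaces. Adv. Math. 63, 247–253.

Álvarez-Esteban, P.C., del Barrio, E., Cuesta-Albertos, J.A., Matrán, C., 2016. A contamination model for the stochastic order. Test 25, 751–774.

Blagojević, P.V.M., Frick, F., Ziegler, G.M., 2014. Tverberg plus constraints. Bull. London Math. Soc. 46, 953–967.

Brys, G., Hubert, M., Struyf, A., 2006. Robust measures of tail weight. Comput. Statist. Data Anal. 50, 733–759.

Dold, A., 1983. Simple proofs of some Borsuk–Ulam results. Contemp. Math. 19, 65–69.

Donoho, D.L., Liu, R.C., 1988. The "automatic" robustness of minimum distance functionals. Ann. Statist. 16, 552–586.

Drees, H., 1995. Refined Pickands estimators of the extreme value index. Ann. Statist. 23, 2059–2080.

Eberl, A., Klar, B., 2022. Centre-free kurtosis orderings for asymmetric distributions. arXiv:2210.04850.

Gevers, L., 1979. On interpersonal comparability and social welfare orderings. Econometrica 47, 75–89.

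He, X., Simpson, D.G., Portnoy, S.L., 1990. Breakdown robustness of tests. J. Amer. Statist. Assoc. 85, 446–452.

MacGillivray, H.L., Balanda, K.P., 1988. The relationships between skewness and kurtosis. Austral. J. Statist. 30, 319–337.

Matoušek, J., 2003. Using the Borsuk–Ulam Theorem. Springer, Berlin.

Moran, S., Snir, M., Manber, U., 1985. Applications of Ramsey's theorem to decision tree complexity. J. ACM 32, 938–949.

Roberts, K.W.S., 1980. Possibility theorems with interpersonally comparable welfare levels. Rev. Econom. Stud. 47, 409–420.

Ruppert, D., 1987. What is kurtosis? An influence function approach. Amer. Statist. 41, 1–5.

Staudte, R.G., 2014. Inference for quantile measures of kurtosis, peakedness and tail-weight. arXiv:1407.6461.

van Zwet, W.R., 1964. Convex Transformations of Random Variables. Mathematisch Centrum, Amsterdam.

Werner, T., 2021. Quantitative robustness of instance ranking problems. arXiv:2103.07198.
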